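# Limits on the Adjustment Speeds in Non-Normalized Iterative Tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitti showed that additive iterative tâtonnement needs no tuning of its step size when prices are not normalized. This paper determines how far that property extends to price-dependent adjustment speeds. The economies considered satisfy Kitti's conditions and have one equilibrium ray, and excess demands are scaled down when necessary to bound the steps. The rules $p_j\mapsto p_j+\gamma_jp_j^{\alpha_j}z_j$, with $\gamma_j>0$ and $\alpha_1\ge\dots\ge\alpha_n$, converge in all these economies from all initial prices if and only if either $\alpha_n>1$, or $\alpha_1<1$ and $\alpha_1(2-\alpha_n)\le2-\alpha_2$. A rule $p_j\mapsto p_j(1+s(p_j)z_j)$ common to all markets, with $s>0$ of bounded elasticity, does so if and only if $s$ is strictly monotone and has infimum zero. For a class of nonlinear common rules we give a sufficient condition and a slightly weaker necessary one.

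*Key words:* tâtonnement, adjustment speed, price level, convergence

*JEL Classification:* C62, D51

## 1 Introduction

Most convergence theorems for discrete time tâtonnement require a step size that is small relative to the economy. The theorem of Kitti (2005) is an exception. It concerns the iteration $p^{k+1}=p^k+\gamma z(p^k)$, with safeguards that keep prices positive and steps bounded. Under a second order revealed preference condition, $\gamma$ can be arbitrary. This paper shows exactly which adjustment speeds share this property within two families of rules, and constructs a non-convergent economy for every other member of the families.

Earlier results on other rules are of two kinds. The positive ones restrict the step size. They include Uzawa (1960) on a process with a numéraire, Cole and Fleischer (2008) on multiplicative updating, and Cheung et al. (2013) on rules derived from Bregman divergences. The negative ones exhibit non-convergence, cycles or chaos, see Saari (1985), Goeree et al. (1998), and Tuinstra (2000). Kitti attributes the better behavior of his process to the absence of normalization.

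The mechanism in the additive case is that Walras' law makes the Euclidean norm of the prices grow, so that a given excess demand moves relative prices less and less. Arora et al. (2019) analyze the same effect for gradient descent on scale-invariant functions. Bailey and Piliouras (2018) use a related drift, of a quantity that is conserved in continuous time, to prove divergence of learning in games. Our analysis also rests on such a drift. The question is when it leads to slower adjustment, and when that suffices for convergence.

We work with economies that satisfy Kitti's conditions and have one equilibrium ray, and with a memoryless version of his safeguards. There are three findings.

First, deflation can stabilize prices as well as inflation. Among the common rules $p_j\mapsto p_j+\gamma p_j^\alpha z_j$, only the multiplicative rule $\alpha=1$ fails. For exponential updating, the whole interval $1\le\alpha\le2$ fails.

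Second, for a common rule that is linear in excess demand and has a speed of bounded elasticity, one family of two-commodity Cobb-Douglas economies decides convergence in all the economies.

Third, deflationary rules can be mixed freely across markets, whereas inflationary rules cannot. For example, let $n\ge3$, let two markets use the exponent $\alpha$, and let the others adjust additively. Then convergence is guaranteed if and only if $\alpha\le2/3$. For $2/3<\alpha<1$, either rule would work if all markets used it.

Section 2 defines the economies and the rules, and Section 3 proves convergence. Necessary conditions for a common rule are derived in Section 4. Section 5 treats market-specific exponents. The lemmas are proved in the Appendix.

## 2 The Model

### 2.1 Admissible Economies

There are $n\ge2$ commodities, $p>0$ means that every price is positive, and $\|\cdot\|$ is the maximum norm. An economy is identified with its excess demand function $z$, defined for $p>0$. Following Kitti (2005), we assume:

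- **(P1)** $z$ is continuous.
- **(P2)** $p\cdot z(p)=0$ (Walras' law).
- **(P3)** $z$ is homogeneous of degree zero.
- **(P4)** $z_j(p)>\nu$ for all $j$ and $p$, for some $\nu<0$.
- **(P5)** If $p^k\to p\ne0$ and $J=\{j:p_j=0\}\neq\emptyset$, then $\max_{j\in J}z_j(p^k)\to\infty$.

The economy is *admissible* if its equilibria form a single ray $\{\lambda p^*:\lambda>0\}$ and Kitti's two convergence conditions hold:

- **(C1)** $p^*\cdot z(p)>0$ whenever $z(p)\ne0$.
- **(C2)** For some $\varepsilon,\sigma>0$, we have $p^*\cdot z(p)\ge\sigma\|z(p)\|^2$ whenever $\|z(p)\|<\varepsilon$.

Kitti's main theorem is stated without uniqueness of the ray; here it is assumed throughout. Unless stated otherwise, we take $\sum_jp_j^*=1$. Positive multiples of an admissible $z$ are admissible, so no step size is small for the whole class.

An example is the Cobb-Douglas economy

$$z^0_j(p)=p_j^*/\pi_j-1,\qquad \pi_j=p_j\Big/\sum_lp_l. \tag{1}$$

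Conditions (C1) and (C2) follow from the identity $p^*\cdot z^0=\sum_j\pi_j(z_j^0)^2$.

### 2.2 Adjustment Rules

Fix $M>0$ and $\theta\in(0,1)$. A *rule* consists of a *speed* $s(t)>0$, defined for prices $t>0$, and a map $f(t,y)>0$ that gives the new price after a signal $y$. The signal is *feasible* at $t$ if $|y|\le M$ and $s(t)|y|\le\theta$. We require $f$ to be continuous on the feasible pairs and strictly increasing in $y$. We also require that, for some $L\ge1$,

- **(R1)** $|\log s(t)-\log s(t')|\le L|\log t-\log t'|$,
- **(R2)** $L^{-1}\le \log(f(t,y)/t)\big/(s(t)y)\le L$ for $y\ne0$,
- **(R3)** $|\log(f(t,y)/t)-s(t)y|\le Ls(t)^2y^2$.

Thus the speed has bounded elasticity, the law of demand holds, and the relative price change is $s(t)y$ to first order. Any speed satisfying (R1) defines a *linear rule* $f=t(1+s(t)y)$ and an *exponential rule* $f=t\exp(s(t)y)$.

When market $j$ uses the rule $(s_j,f_j)$, the process is

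$$p_j^{k+1}=f_j(p_j^k,y_j^k),\qquad y^k=\mu_kz(p^k), \tag{2}$$

where $\mu_k$ is the largest number in $(0,1]$ that makes all the signals feasible. The map $p^k\mapsto p^{k+1}$ is continuous, and its fixed points are the equilibria. The *power rules* are the linear rules

$$p_j^{k+1}=p_j^k+\gamma_j(p_j^k)^{\alpha_j}y_j^k,\qquad \gamma_j>0,\quad\alpha_1\ge\dots\ge\alpha_n, \tag{3}$$

whose speeds are $s_j(t)=\gamma_jt^{\alpha_j-1}$.

The additive iteration has $\alpha_j=0$. In that case $M$ bounds the price changes and $\theta$ keeps prices positive, which are the purposes of Kitti's two safeguards. His positivity safeguard lowers the step size permanently, whereas $\mu_k$ depends only on the current prices.

**Definition 1.** A list of $n$ rules is *convergent* if (2) converges to an equilibrium price vector for every admissible economy with $n$ commodities and every $p^0>0$.

### 2.3 The Drift of the Price Level

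For a given rule, put

$$G(t)=\int_1^t\frac{du}{s(u)},\qquad H(t)=\int_1^t\frac{du}{u\,s(u)},\qquad \psi(t,y)=G(f(t,y))-G(t)-ty.$$

We call $\psi$ the *defect* of the rule. For a list of rules, define

$$\Phi(p)=\sum_jG_j(p_j),\qquad\Psi(p)=\sum_jp_j^*H_j(p_j).$$

For the additive rule, $\Phi-\Psi$ is, up to constants, the squared distance used by Arrow et al. (1959). Write $\Phi_k=\Phi(p^k)$ and $\Delta\Phi_k=\Phi_{k+1}-\Phi_k$, and similarly for other quantities. Walras' law gives

$$\Delta\Phi_k=\sum_j\psi_j(p_j^k,y_j^k). \tag{4}$$

The index $\Phi$ is strictly increasing in every price. Hence, for all $k$,

$$\max_jp_j^k\ge\min_jp_j^0\ \text{ if all }\psi_j\ge0,\qquad \min_jp_j^k\le\max_jp_j^0\ \text{ if all }\psi_j\le0. \tag{5}$$

**Definition 2.** A rule is *inflationary* if $\psi>0$ for $y\neq0$ and $s(t)\to0$ as $t\to\infty$. It is *deflationary* if $\psi<0$ for $y\ne0$ and $s(t)\to0$ as $t\to0$.

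For a linear rule,

$$\psi(t,y)=\int_t^{f(t,y)}\Big(\frac1{s(u)}-\frac1{s(t)}\Big)du. \tag{6}$$

So, for $y\ne0$, the defect is positive when $s$ is strictly decreasing and negative when $s$ is strictly increasing. A power rule is inflationary when its exponent is below one and deflationary when it is above one.

## 3 Convergence Analysis

The positive results of the paper are collected in one theorem.

**Theorem 1.** *A list of rules is convergent in each of the following cases:*

*(a) every market uses a deflationary rule, not necessarily the same one;*

*(b) all markets use the same inflationary rule;*

*(c) the rules are the power rules (3), with $\alpha_1<1$ and $\alpha_1(2-\alpha_n)\le2-\alpha_2$.*

The proof uses two lemmas. The first describes one step in one market.

**Lemma 1.** *For each rule there is $A\ge1$ such that, for feasible $y\neq0$ and $t'=f(t,y)$,*

$$A^{-1}\le\frac{t'}t\le A,\qquad A^{-1}\le\frac{H(t')-H(t)}y\le A,$$

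$$|H(t')-H(t)-y|\le As(t)y^2,\qquad|\psi(t,y)|\le At\,s(t)y^2.$$

We use one $A$ for all the markets. The second lemma shows that $\Psi$ increases when excess demand is large or all markets are slow. Let $K_B=\{p>0:\|z(p)\|\le B\}$.

**Lemma 2.** *Let $z$ be admissible.*

*(i) If $w_j\in[1/W,W]$ for all $j$ and $\|z(p)\|\ge2nW^2|\nu|$, then $w\cdot z(p)\ge\|z(p)\|/(2W)$.*

*(ii) There are $B_0,c>0$ such that $\Delta\Psi_k\ge c\|y^k\|$ whenever $p^k\notin K_{B_0}$.*

*(iii) For each $B>0$ there are $\rho_B,\sigma_B>0$ such that $p^k\in K_B$ implies*

$$\min_jp^k_j\ge\rho_B\max_jp^k_j,\qquad\Delta\Psi_k\ge\Big(\sigma_B-A\max_js_j(p^k_j)\Big)\|y^k\|^2.$$

**Proof of Theorem 1.** Fix the economy and $p^0$, and let $P_k=\max_jp_j^k$. The letter $C$ denotes positive constants that depend on neither $k$ nor $B$. By (4), $\Phi_k$ is nonincreasing in case (a) and nondecreasing in the other cases.

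*Step 1: $\Psi_k$ is bounded below.* There is $\delta>0$ such that $\Delta\Psi_k\ge0$ whenever $P_k<\delta$. In case (a) this follows from Lemma 2, because all speeds vanish at zero. In the other cases (5) lets us choose $\delta$ so that there are no such dates. Thus $\Psi$ can fall only when $p^k\in K_{B_0}$ and $P_k\ge\delta$. After such a step every price is at least $\rho_{B_0}\delta/A$, which proves the claim.

The function $\ell_j=G_j-p_j^*H_j$ has derivative $(1-p_j^*/t)/s_j(t)$, so it is bounded below. For $t\ge1$ we have $H_j\le G_j$, and hence $\ell_j\ge(1-p_j^*)G_j$. Since $\Phi-\Psi=\sum_j\ell_j$ and $\Psi_k$ is bounded below, it follows that

$$\Psi_k\le\Phi_k+C,\qquad G_j(p_j^k)\le C(1+|\Phi_k|)\quad\text{for all }j. \tag{7}$$

*Step 2: $\Phi_k$ is bounded above.* Only (b) and (c) need an argument. Suppose that $\Phi_k\to\infty$, so that $P_k\to\infty$. Fix $B\ge B_0$. Along the dates with $p^k\in K_B$, all prices tend to infinity and all speeds to zero. By Lemma 2, $\Delta\Psi_k\ge0$ for all large $k$. Moreover, Lemma 1 gives

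$$\Delta\Phi_k\le nAP_k\max_js_j(p_j^k)\,\|y^k\|^2\le o(P_k)\,\Delta\Psi_k\qquad\text{when }p^k\in K_B. \tag{8}$$

At every date, Lemma 1 and feasibility give

$$\psi_j(p_j,y_j)\le Ap_j\min\{\theta,Ms_j(p_j)\}\,|y_j|. \tag{9}$$

Consider case (b). Since $\sup_{t\le P}t\min\{\theta,Ms(t)\}=o(P)$, inequality (9) and Lemma 2(ii) extend the estimate $\Delta\Phi_k\le o(P_k)\Delta\Psi_k$ to the dates outside $K_B$. Both $G$ and $H$ are unbounded above. By (7) we can therefore define, for large $k$, a nondecreasing sequence $Q_k\ge P_k$ by $G(Q_k)=C\Phi_k$. Eventually

$$H(Q_{k+1})-H(Q_k)\le C\Delta\Phi_k/Q_k\le\tfrac12\Delta\Psi_k.$$

Summing and using $\Psi_k\le H(Q_k)$ shows that $H(Q_k)$ is bounded. This contradicts $Q_k\to\infty$.

Consider case (c), and put $\lambda_k=\Phi_k^{1/(2-\alpha_n)}$. Here $G_j(t)$ grows like $t^{2-\alpha_j}$ and $H_j(t)$ like $t^{1-\alpha_j}$. For large $k$, (7) gives

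$$p_j^k\le C\Phi_k^{1/(2-\alpha_j)},\qquad\Psi_k\le C\Phi_k^{(1-\alpha_n)/(2-\alpha_n)}=C\Phi_k/\lambda_k. \tag{10}$$

We claim that for each $\epsilon>0$,

$$\Delta\Phi_k\le\epsilon\lambda_k\Delta\Psi_k\qquad\text{for all large }k. \tag{11}$$

For any fixed $B$ this holds at the dates in $K_B$, by (8) and $P_k\le p_n^k/\rho_B\le C\lambda_k/\rho_B$.

Now take a date outside $K_B$ and omit the index $k$. By (9), $\psi_j\le Cp_j^{\max\{\alpha_j,0\}}|y_j|$. The hypothesis on the exponents says that $\Phi^{\alpha_1/(2-\alpha_2)}\le\lambda$. Together with (10), this yields $\psi_j\le o(\lambda)\|y\|$ unless $\alpha_j=\alpha_1>0$.

For such a market $j$, put

$$R=\max_{l\ne j}p_l,\qquad x=p_j/R,\qquad q=|y_j|/\|y\|,\qquad b=n|\nu|/B.$$

All the other exponents are at most $\alpha_2$, so $R^{\alpha_1}\le C\lambda$. Walras' law gives $xq\le n$. With (P4) it also gives $|z_j|\le n|\nu|\max\{1,1/x\}$, so that $q\le b\max\{1,1/x\}$. Therefore

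$$x^{\alpha_1}q=(xq)^{\alpha_1}q^{1-\alpha_1}\le\begin{cases}b^{\alpha_1}&\text{if }x\le1,\\ n^{\alpha_1}b^{1-\alpha_1}&\text{if }x\ge1.\end{cases}$$

It follows that $\psi_j\le C(b^{\alpha_1}+b^{1-\alpha_1})\lambda\|y\|$. Choosing $B$ large and applying Lemma 2(ii) proves (11).

By concavity, $\Delta(\Phi_k/\lambda_k)\le\Delta\Phi_k/\lambda_k\le\epsilon\Delta\Psi_k$ for large $k$. For small $\epsilon$, summation and (10) show that $\Phi_k/\lambda_k$ is bounded. This contradicts $\Phi_k\to\infty$.

Thus $\Phi_k$ is bounded above, and by (7) so is $\Psi_k$. In cases (b) and (c), (5) and (7) also show that $P_k$ stays between two positive constants.

*Step 3: $\|z(p^k)\|$ does not tend to infinity.* Suppose that it does. Lemma 2(ii) and the bound on $\Psi_k$ give $\sum_k\|y^k\|<\infty$. By Lemma 1, each $H_j(p_j^k)$ has a finite limit. Hence $p^k\to\bar p\in[0,\infty]^n$. By continuity of $z$, some component of $\bar p$ is zero or infinite.

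In cases (b) and (c), $\bar p$ is finite and nonzero. Let $J=\{j:\bar p_j=0\}$. By (P4), (P5) and Lemma 1, the sum $\sum_{j\in J}H_j(p_j^k)$ is eventually increasing. This is impossible when all the prices in $J$ tend to zero.

In case (a), $H_j(t)\to-\infty$ as $t\to0$, so no component of $\bar p$ is zero. Let $J=\{j:\bar p_j=\infty\}$. Since the defects are nonpositive, Walras' law gives

$$\Delta\sum_{j\in J}(G_j-H_j)(p_j^k)\le-\sum_{j\notin J}p_j^ky_j^k-\sum_{j\in J}\Delta H_j(p_j^k).$$

The right side equals $-w\cdot y^k$, with weights $w_j$ in a fixed compact subset of $(0,\infty)$. By Lemma 2(i) it is eventually negative. This is again impossible, because $G_j-H_j$ is strictly increasing on $(1,\infty)$ and the prices in $J$ tend to infinity.

*Step 4: convergence.* By Step 3 there is $B>0$ such that $p^k\in K_B$ infinitely often. These iterates lie in a compact set of positive price vectors. In cases (b) and (c) this follows from the bounds on $P_k$ and Lemma 2(iii). In case (a), (5) and Lemma 2(iii) bound $P_k$ above at these dates, and the lower bound on $\Psi_k$ keeps it away from zero.

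The monotone sequence $\Phi_k$ therefore has a finite limit $\bar\Phi$. By (4), $\Delta\Phi_k$ is a continuous function of $p^k$ that vanishes only at equilibria. So the iterates in $K_B$ converge to the unique equilibrium $\bar p$ with $\Phi(\bar p)=\bar\Phi$. The set $K_B$ is a neighborhood of the fixed point $\bar p$. Hence, for large $k$, $p^k\in K_B$ implies $p^{k+1}\in K_B$, and the whole sequence converges. □

## 4 Necessary Conditions for a Common Rule

In this section all markets use the same rule. We show that both parts of Definition 2 are needed, at least in weak form. The second part can be tested on the symmetric Cobb-Douglas economies

$$z_1=\kappa(p_2/p_1-1),\qquad z_2=\kappa(p_1/p_2-1),\qquad\kappa>0, \tag{12}$$

which are multiples of (1).

**Theorem 2.** *Let all markets use the same rule.*

*(i) If $\psi$ takes both signs, then for some $n$ there is a smooth admissible economy in which (2) has a periodic orbit of non-equilibrium prices.*

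*(ii) Suppose that $\psi\ge0$ and $\liminf_{t\to\infty}s(t)>0$, or that $\psi\le0$ and $\liminf_{t\to0}s(t)>0$. Then for every large $\kappa$ there is an initial price vector from which (2) does not converge to an equilibrium of (12).*

The following lemma turns prescribed price paths into economies. Let $\Pi=\{p>0:\sum_jp_j=1\}$, and identify each positive ray with its point in $\Pi$.

**Lemma 3.** *Let $p^*>0$, let $S$ be relatively closed in $\Pi$, and let $\zeta$ be a smooth $\mathbb R^n$-valued map defined near $S$. Suppose that on $S$ we have $p\cdot\zeta(p)=0$ and $p^*\cdot\zeta(p)>0$, the components of $\zeta$ are bounded below, and $\|\zeta(p)\|\to\infty$ if $p$ approaches the boundary of $\Pi$. Then some smooth admissible economy agrees with $\zeta$ on $S$.*

When $S$ is discrete, smoothness near $S$ places no restriction on the prescribed values.

**Proof of Theorem 2.** (i) A *loop* is a finite sequence of feasible steps $(t_i,y_i)$ in one market that returns the price to its starting point. Its *value* is

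$$V=\sum_it_iy_i=-\sum_i\psi(t_i,y_i).$$

Given a feasible pair $(t,y)$, form a loop by moving to $t'=f(t,y)$ and returning in $N$ equal logarithmic steps. Fix $t$ and let $N$ be large. By (R2), continuity and strict monotonicity, the return signals exist, are $O(1/N)$ uniformly in $y$, and depend continuously on $y$. Lemma 1 gives

$$V=-\psi(t,y)+O(1/N),\qquad\sum_iy_i=y-[H(t')-H(t)]+O(1/N).$$

Since $\int_t^{t'}(1-t/u)\,du/s(u)\ge0$, we also have

$$t\big(y-[H(t')-H(t)]\big)\ge-\psi(t,y).$$

For large $N$, a pair with negative defect thus gives a loop with value $V_1>0$ and signal sum $Y_1>0$. A pair with positive defect gives a loop of negative value. As its first signal shrinks to zero, its value moves continuously to zero. Hence there is a second loop, also with $N+1$ steps, whose value is $-V_1/m$ for some positive integer $m$. Let $Y_2$ be its signal sum.

Take $m+1$ blocks of $N+1$ commodities. Let the commodities of the first block follow the first loop, one in each of its $N+1$ phases. Let every other block follow the second loop in the same way. At every date,

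$$p^k\cdot y^k=V_1+m(-V_1/m)=0.$$

Put $p_j^*=1$ in the first block and $p_j^*=\epsilon$ elsewhere. For small $\epsilon>0$ we have $p^*\cdot y^k=Y_1+\epsilon mY_2>0$.

Each step applies the same permutation to the prices. So two iterates on the same ray coincide and have the same successor, and by strict monotonicity they have the same signals. Lemma 3 gives an admissible economy with $z(p^k)=y^k\neq0$. The signals are feasible, so $\mu_k=1$ and the path is an orbit of (2).

(ii) Take initial prices in the segment $I=\{(1,t):1\le t\le2\}$. By (5), an equilibrium $(t,t)$ that is the limit of an orbit from $I$ has $t\ge1$ in the first case and $t\le2$ in the second. In either case $s(t)\ge s_0$, where $s_0>0$ does not depend on $\kappa$.

Let $\kappa\ge2/s_0$ and $u=\log(p_1/p_2)$. As $p^k$ approaches such an equilibrium, we have $\mu_k=1$, and (R3) gives

$$u_{k+1}=(1-2\kappa s(t)+o(1))\,u_k.$$

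So $|u_{k+1}|\ge2|u_k|$ in a neighborhood of the equilibrium. An orbit from $I$ can therefore converge to an equilibrium only by reaching one in finitely many steps.

Let $I_k$ consist of the points of $I$ whose orbits first reach an equilibrium at date $k$. These sets are disjoint, and $I_0=\{(1,1)\}$. They are also closed. Indeed, the orbit of a limit of points of $I_k$ is at an equilibrium at date $k$. If it were there already at date $k-1$, the local expansion would give $u_k\ne0$ for the nearby points of $I_k$.

By the theorem of Sierpiński (1918), a compact interval is not a countable union of disjoint closed sets of which at least two are nonempty. Some point of $I$ therefore lies in no $I_k$. □

For general rules, Theorems 1 and 2 leave two borderline situations undecided. The defect may vanish at a nonzero signal without changing sign, and the speed may have lower limit zero without tending to zero. For linear rules no gap remains.

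### 4.1 Linear Rules and Cobb-Douglas Economies

**Theorem 3.** *Let all markets use the linear rule with a speed $s$ that satisfies (R1). The following are equivalent:*

*(a) the rules are convergent for every $n$;*

*(b) the process (2) converges to an equilibrium from every $p^0>0$ in every economy (12);*

*(c) $s$ is strictly monotone and $\inf s=0$.*

**Proof.** By (6), condition (c) makes the rule inflationary or deflationary, so (c) implies (a) by Theorem 1. Clearly (a) implies (b).

Assume (b), and suppose that $s$ is not strictly monotone. Being continuous, it takes equal values at the ends of some compact interval, and it attains its maximum or minimum over that interval at an interior point. Arbitrarily near that point there are $a<b$ with $s(a)=s(b)$. Take $\kappa=1/s(a)$ in (12). When $b/a$ is close to one, the safeguard is inactive and (2) maps $(a,b)$ to $(b,a)$ and back. This contradicts (b).

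So $s$ is strictly monotone, and (6) together with Theorem 2(ii) gives $\inf s=0$. □

The speed alone does not decide convergence for nonlinear rules, as the next result shows.

**Proposition 1.** *Let all markets use the rule $f(t,y)=t\exp(\gamma t^{\alpha-1}y)$, where $\gamma>0$. The rules are convergent for every $n$ if and only if $\alpha<1$ or $\alpha>2$.*

**Proof.** For $\alpha=2$ the defect is zero. Otherwise, with $v=\gamma t^{\alpha-1}y$,

$$\psi=\frac{t^{2-\alpha}}{\gamma(2-\alpha)}\Big(e^{(2-\alpha)v}-1-(2-\alpha)v\Big),$$

which has the sign of $2-\alpha$ for $y\ne0$. Theorem 1 applies when $\alpha<1$ or $\alpha>2$, and Theorem 2(ii) applies when $1\le\alpha\le2$. □

## 5 Market-Specific Speeds

We now show that the inequality in Theorem 1(c) is exact.

**Theorem 4.** *For any $n\ge2$ and any positive $\gamma_1,\dots,\gamma_n$, the power rules (3) are convergent if and only if*

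$$\alpha_n>1,\qquad\text{or}\qquad\alpha_1<1\ \text{ and }\ \alpha_1(2-\alpha_n)\le2-\alpha_2.$$

*In all other cases there is a smooth admissible economy with an orbit whose relative prices stay away from the equilibrium.*

**Proof.** Sufficiency follows from Theorem 1(a) and (c). The remaining lists of exponents fall into three cases.

*Case 1: there are $i\ne j$ with $\alpha_i>1>\alpha_j$ or $\alpha_i=\alpha_j=1$.* We construct a cycle in which $(p_i,p_j)$ alternates between $(1,d)$ and $(1+\eta,d(1-\xi))$. The other prices equal one and have zero signals. Under a linear rule the value of a signal is $ty=(t'-t)/s(t)$. Walras' law therefore holds at both points if

$$(1+\eta)^{\alpha_i-1}=(1-\xi)^{\alpha_j-1},\qquad d^{\,2-\alpha_j}=\frac{\gamma_j\eta}{\gamma_i\xi}.$$

Given $\eta>0$, solve the first equation for $\xi$, taking $\xi=\eta$ if both exponents are one, and solve the second for $d$. As $\eta\to0$, both $\xi/\eta$ and $d$ have finite positive limits. Hence the signals are feasible for small $\eta$.

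Choose $p^*>0$ with $p_i^*/p_j^*$ strictly between the two values of $p_i/p_j$. At both points, $p^*\cdot y=y_i(p_i^*-p_j^*p_i/p_j)>0$. Lemma 3 now gives the economy.

*Case 2: $\alpha_i=1$, and the other exponents are all below one or all above one.* Let $m$ be the mean of the prices $p_j$, $j\ne i$. Let $\overline p$ and $\underline p$ be the largest and the smallest of them, and put $u=\log(p_i/m)$. For a small $a>0$, consider the cone

$$S=\{p>0:\ \overline p\le3\underline p,\ \ a/2\le|u|\le2a\}.$$

Near $S$ define

$$\zeta_i=\frac{e^{-u-a\,\mathrm{sgn}\,u}-1}{\gamma_i},\qquad\zeta_j=\frac M4\Big(\frac m{p_j}-1-w\Big)\ \ (j\ne i),\qquad w=\frac{4e^u\zeta_i}{M(n-1)}.$$

Walras' law holds. The inequality between arithmetic and harmonic means gives $\sum_l\zeta_l\ge\zeta_i(1-e^u)>0$. So Lemma 3 applies with $p^*=(1,\dots,1)$. Choose $a$ so small that $|\zeta_i|\le\min\{M,\theta/\gamma_i\}$ and $|w|\le1/(4n)$ on $S$. Then also $|\zeta_j|\le M$ on $S$.

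We show that, for a sufficiently small $\eta\in(0,\theta)$, the successor of $p\in S$ lies in $S$ whenever $Ms_j(p_j)\le\eta$ for all $j\ne i$. In this situation $\mu=1$. The new price of commodity $i$ is $me^{-a\,\mathrm{sgn}\,u}$, and the other prices change by factors in $[1-\eta,1+\eta]$. So the condition on $u$ is preserved. The condition $\overline p\le3\underline p$ is preserved if $\overline p\le2\underline p$.

If instead $\overline p>2\underline p$, then

$$\Big(1+\frac1n\Big)\underline p\le m\le\Big(1-\frac1{2n}\Big)\overline p.$$

A price $p_j$, $j\neq i$, can rise only if $p_j<m/(1-1/(4n))$, and can fall only if $p_j>m/(1+1/(4n))$. For small $\eta$, therefore, $\overline p$ does not rise and $\underline p$ does not fall.

It remains to keep the other markets slow. We have $\psi_i=0$, and the other defects have a common sign, so (5) applies. Price ratios are bounded on $S$. Start in $S$ at sufficiently high prices if the other exponents are below one, and at sufficiently low prices if they are above one. By induction, $Ms_j(p_j^k)\le\eta$ for $j\neq i$ and $p^k\in S$ at all dates.

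*Case 3: $\alpha_1<1$ and $\alpha_1(2-\alpha_n)>2-\alpha_2$.* Here $\alpha_1>0$ and $\alpha_n<\alpha_2$, so $n\ge3$. We let markets 1 and 2 oscillate and inflate so fast that the price of commodity $n$ never catches up.

Put $\omega=2-\alpha_2$ and $\beta=1-\alpha_n$. The hypothesis reads $(1+\beta)\alpha_1/\omega>1$. Hence we can choose $\delta,\tau>0$ such that

$$\tau<b:=\frac{\alpha_1-2\delta}\omega,\qquad\tau\beta+b>1. \tag{13}$$

Choose $T$ with $Ms_n(T)\le\theta$, and let $X=G_1(p_1)+G_2(p_2)$. We construct a path in the region

$$\tfrac12\le p_1/p_2\le2,\qquad X\ge X_0,\qquad T\le p_n\le X^\tau, \tag{14}$$

where $X_0$ is large. In this region $p_1$ and $p_2$ are of order $X^{1/\omega}$. The prices of commodities $3,\dots,n-1$, if any, remain equal to one and have zero signals.

At a point of (14), choose $\eta\in[X^{-\delta/\omega},2X^{-\delta/\omega}]$ and set

$$y_1=\begin{cases}\eta&\text{if }p_1\le p_2,\\-\eta&\text{if }p_1>p_2,\end{cases}\qquad y_2=-\frac{p_1y_1+Mp_n}{p_2},\qquad y_n=M.$$

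Walras' law holds. Since $\tau<(1-\delta)/\omega$, we have $Mp_n=o(p_1\eta)$ as $X\to\infty$. Thus $y_2$ and $y_1$ have opposite signs, and $|y_2|\le3\eta$. For large $X_0$ all signals are feasible. The ratio $p_1/p_2$ changes by a factor close to one, upwards if it is at most one and downwards otherwise. So it stays in $[1/2,2]$.

By (6), $\psi_2\ge0$ and

$$\psi_1=\big(\tfrac12(1-\alpha_1)\gamma_1+o(1)\big)\,p_1^{\alpha_1}\eta^2,$$

which is of order $X^b$. Since $\tau<b$, there is $c_1>0$ such that

$$\Delta X=\psi_1+\psi_2-Mp_n\ge c_1X^b.$$

As $b<1$, the quantity $X^{\tau\beta}$ increases by at least $c_2X^{\tau\beta+b-1}$ for some $c_2>0$. By (13), this is arbitrarily large when $X_0$ is large. On the other hand, $p_n$ rises, and the increase in $p_n^\beta$ is $\gamma_n\beta\,\Delta H_n\le\gamma_n\beta AM$. So the next point again satisfies (14).

Starting anywhere in (14), we obtain a path with $X_k\to\infty$, $\eta_k\to0$ and $p_n^k/p_1^k\to0$. The ratio $p_1^{k+1}/p_n^{k+1}$ is an injective function of $\eta_k$. We can therefore choose $\eta_k$ so that $p^{k+1}$ lies on none of the earlier rays. The rays of the path then form a discrete and relatively closed subset of $\Pi$.

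Prescribe $\zeta(p^k)=y^k/\eta_k$. Its components are at least $-3$, its norm is $M/\eta_k\to\infty$, and the sum of its components is at least $M/\eta_k-4>0$. Lemma 3, with $p^*=(1,\dots,1)$, extends $\zeta$ to a smooth admissible economy. In that economy $\mu_k=\eta_k$, so the path is an orbit of (3). □

The safeguard is never active in the first two cases, and in the third only the bound $M$ is active. In the third case every rule is inflationary, so by (4) no economy has a non-constant periodic orbit. Absence of cycles is thus not enough for convergence, even when all speeds tend to zero along the orbit.

## 6 Conclusion

Leaving prices unnormalized does not by itself stabilize iterative tâtonnement. In admissible economies, a common linear rule of bounded elasticity always converges exactly when its speed is strictly monotone with infimum zero. With market-specific power rules, all markets must lie on the same side of the multiplicative rule. On the deflationary side nothing more is required, while on the inflationary side, which contains the additive rule, the exact restriction is $\alpha_1(2-\alpha_n)\le2-\alpha_2$.

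Like Kitti's theorem, these characterizations concern convergence from every initial price vector. Only in Case 2 of Theorem 4 have we shown failure on an open set of initial prices. Whether the same limits govern convergence from almost every initial price vector remains open.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Put $v=\log(t'/t)$. By (R2), $|v|\le Ls(t)|y|\le L\theta$, which proves the first bound. Let $r(w)=s(t)/s(te^w)$. Then

$$H(t')-H(t)=\frac1{s(t)}\int_0^vr(w)\,dw,\qquad G(t')-G(t)=\frac t{s(t)}\int_0^ve^wr(w)\,dw.$$

By (R1), $e^{-L|w|}\le r(w)\le e^{L|w|}$. The second bound follows from this and (R2). Both integrands are $1+O(|w|)$, so by (R3) both integrals equal $v+O(v^2)=s(t)y+O(s(t)^2y^2)$. The constants depend only on $L$ and $\theta$, which gives the last two bounds. □

**Proof of Lemma 2.** (i) Since $\|z\|>|\nu|$, a component of largest absolute value is positive. Hence $w\cdot z\ge\|z\|/W-nW|\nu|\ge\|z\|/(2W)$.

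(ii) By Lemma 1, $\Delta\Psi_k=w\cdot y^k$ with $p_j^*/A\le w_j\le A$. Apply (i) and multiply by $\mu_k$.

(iii) By (P1) and (P5), $K_B\cap\Pi$ is compact, which gives $\rho_B$. The quotient $p^*\cdot z/\|z\|^2$ is at least $\sigma$ where $0<\|z\|<\varepsilon$. By (C1), it is continuous and positive on the compact part of $K_B\cap\Pi$ where $\|z\|\ge\varepsilon$. So $p^*\cdot z\ge\sigma_B\|z\|^2$ on $K_B$ for some $\sigma_B>0$. Because $\mu_k\le1$, also $p^*\cdot y^k\ge\sigma_B\|y^k\|^2$. The third bound of Lemma 1 and $\sum_jp_j^*=1$ complete the proof. □

**Proof of Lemma 3.** Scale $p^*$ to lie in $\Pi$. Replace $\zeta$ by $\zeta-(p\cdot\zeta)(1,\dots,1)$. This does not change it on $S$, and Walras' law now holds throughout its domain.

Around each $x\in S$ choose an open ball in that domain on which $p^*\cdot\zeta>0$ and $\|\zeta-\zeta(x)\|<1$. Take its radius to be less than half the distance from $x$ to the boundary of $\Pi$. Let $U$ be the union of the balls. On $U$, the components of $\zeta$ are bounded below and $\|\zeta\|$ tends to infinity at the boundary of $\Pi$. By Walras' law, $p^*\notin U$.

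Choose a smooth function $\chi:\Pi\to[0,1]$ that equals one on $S$ and whose support, taken in $\Pi$, lies in $U$. With $z^0$ as in (1), put

$$z=\chi\zeta+(1-\chi)z^0,$$

and extend $z$ by homogeneity. Properties (P1)–(P4) are immediate. We have $p^*\cdot z>0$ off the ray of $p^*$, and $z=z^0$ near that ray.

For vectors whose components are uniformly bounded below, the norm tends to infinity if and only if the product with $p^*$ does. Hence $\|z\|\to\infty$ at the boundary of $\Pi$. If $p^k\to p\ne0$, Walras' law and (P4) bound $z_j(p^k)$ for every $j$ with $p_j>0$. This proves (P5). It also follows that $\|z\|$ is small only near the equilibrium ray, so (C2) is inherited from $z^0$. □

## References

Arora, S., Li, Z., Lyu, K., 2019. Theoretical analysis of auto rate-tuning by batch normalization. International Conference on Learning Representations. arXiv:1812.03981.

Arrow, K. J., Block, H. D., Hurwicz, L., 1959. On the stability of the competitive equilibrium, II. Econometrica 27, 82–109.

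Bailey, J. P., Piliouras, G., 2018. Multiplicative weights update in zero-sum games. Proceedings of the ACM Conference on Economics and Computation.

Cheung, Y. K., Cole, R., Devanur, N., 2013. Tatonnement beyond gross substitutes? Gradient descent to the rescue. Proceedings of the 45th ACM Symposium on Theory of Computing.

Cole, R., Fleischer, L., 2008. Fast-converging tatonnement algorithms for one-time and ongoing market problems. Proceedings of the 40th ACM Symposium on Theory of Computing.

Goeree, J. K., Hommes, C., Weddepohl, C., 1998. Stability and complex dynamics in a discrete tâtonnement model. Journal of Economic Behavior and Organization 33, 395–410.

Kitti, M., 2005. Convergence of non-normalized iterative tâtonnement. Working paper, Systems Analysis Laboratory, Helsinki University of Technology.

Saari, D. G., 1985. Iterative price mechanisms. Econometrica 53, 1117–1132.

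Sierpiński, W., 1918. Un théorème sur les continus. Tôhoku Mathematical Journal 13, 300–303.

Tuinstra, J., 2000. A discrete and symmetric price adjustment process on the simplex. Journal of Economic Dynamics and Control 24, 881–907.

Uzawa, H., 1960. Walras' tâtonnement in the theory of exchange. Review of Economic Studies 27, 182–194.
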